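# Critical Scales of Proximity Operators and the Complexity of the Semismooth Newton Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The strong second-order sufficient condition (SSOSC) makes the matrices of the semismooth Newton method uniformly invertible. It does not control the region of superlinear convergence, which collapses as the solution approaches a point where strict complementarity fails. We show that the method nevertheless has a uniform superlinear complexity. If the nonsmooth term is semialgebraic, or fully decomposable with cone reducible support sets, a safeguarded semismooth Newton method reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ iterations. Under the SSOSC, the bound is uniform over all small perturbations of the problem. For strongly convex problems with a semialgebraic nonsmooth term, it is global. The proof rests on a uniform version of semismoothness: around any point, the Newton linearization is accurate at all distances except those near a bounded number of critical scales. For well-conditioned quadratic problems over the $m\times m$ semidefinite cone, we show that the worst-case number of iterations is $\Theta(m\log(1+m^{-1}\log(1/\varepsilon)))$. For arbitrary definable nonsmooth terms, we obtain the rate $(c/k)^k$.

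## 1. Introduction

We study the composite problem
$$\min_{x\in\mathbb R^n}\ \psi(x):=f(x)+\varphi(x),\tag{1.1}$$
where $f$ is of class $C^2$ and $\varphi$ is proper, lower semicontinuous, and prox-bounded. Wherever $P:=\mathrm{prox}_{\tau\varphi}$ is single-valued, we set
$$T(z):=P(z)-\tau\nabla f(P(z)),\qquad R(z):=z-T(z).$$
Thus $R$ is $\tau$ times the normal map, and $P(z^*)$ is stationary whenever $R(z^*)=0$. The semismooth Newton step at $z$ is
$$\hat z=z-M^{-1}R(z),\qquad M=I-[I-\tau\nabla^2f(P(z))]D,\quad D\in\partial P(z).\tag{1.2}$$

Fast convergence of (1.2) needs a bound on $M^{-1}$ and semismoothness of $P$ at $z^*$. Ouyang and Milzarek [17] derived the first property from the SSOSC, without strict complementarity, for a large class of decomposable functions. Their bound is stable under perturbations. The semismoothness estimate is not.

For instance, let $\varphi=\iota_{\mathbb R_+}$, $f(x)=x^2/4-bx$ with $b>0$, and $\tau=1$. Then $z^*=2b$, and the step from $z=-b$ leads to $\hat z=b$. The error is only divided by three, however small $b$ is. So the radius of fast convergence has no positive lower bound, even near a perfectly conditioned problem. This leads to the question:

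> *Does the SSOSC imply a superlinear bound on the number of semismooth Newton iterations, with constants that do not depend on how nearly strict complementarity fails?*

### 1.1. Related Works

The local theory goes back to Kummer [14] and to Qi and Sun [20]. The projection onto the semidefinite cone is strongly semismooth [26]. Bolte, Daniilidis, and Lewis [4] proved that definable Lipschitz mappings are semismooth, with a positive order in the semialgebraic case. This order can be arbitrarily small for projections onto spectrahedra [7]. These results are the closest predecessors of Section 3. Each concerns a fixed base point, and its constants depend on that point. The same holds for the refined expansion of the semidefinite projection in [13].

Global rates for semismooth Newton methods were obtained recently in [1, 2]. They are sublinear or linear, while the superlinear statements are asymptotic. The fast rates in [11, 29] are local as well. The semilocal and path-following analyses in [23, 24] assume linearization estimates on a prescribed region. We know of no earlier superlinear worst-case bound for the problem classes considered here that is independent of the position of the solution.

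Several of our tools have precedents.

- Bounding the number of bad scales is the principle of quantitative differentiation [6]. A related count underlies the method of Vavasis and Ye [28].
- Differentiation along definable curves is used in [4], and changes of coordinates on graphs are used in [12].
- Safeguarding Newton steps by fixed-point steps is standard [15, 27].
- Rates of the form $(c/k)^{k/2}$ are derived from the arithmetic-geometric mean inequality in the analysis of quasi-Newton methods [22].

### 1.2. Contributions

We answer the question affirmatively. Semismoothness describes the linearization error at distance $r$ from $z^*$ as $r\downarrow0$. We estimate this error for all $r$ at once, and show that it is small unless $r$ is comparable to one of $N$ *critical scales*. The scales depend on $z^*$, but $N$ and all constants do not. The method may therefore slow down several times, but only a bounded number of times. Our results are as follows.

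- We prove the critical scale estimate for all semialgebraic Lipschitz mappings (Theorem 3.1). We also prove it, with $N=n+1$, for fully decomposable functions with cone reducible support sets (Theorem 3.4). For the semidefinite cone, the critical scales are the moduli of the eigenvalues and the constant is $5$ (Theorem 3.6).
- We deduce $O(\log\log(1/\varepsilon))$ complexity, globally for strongly convex problems (Theorem 4.1) and uniformly over perturbations under the SSOSC (Theorem 4.2). The classical Armijo-damped Newton method obeys a bound of the same type (Theorem 4.5).
- We prove a matching lower bound for the semidefinite cone (Theorem 4.4). It shows that the method can pass through $\lfloor m/2\rfloor$ separate phases of quadratic convergence.

### 1.3. Notation and Variational Tools

*General notation.* We follow [5, 21]. The symbol $\log$ denotes the binary logarithm. For $\varepsilon\in(0,1)$ and $t>0$, we write
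$$\Lambda:=\log(1/\varepsilon),\qquad \chi(t):=\min\{t,1/t\}.$$
The space $\mathbb S^m$ of symmetric matrices carries the Frobenius norm, and $\Pi$ is the projection onto the semidefinite cone $\mathbb S^m_+$. Linear mappings carry the operator norm. The contingent cone of a set $S$ at $p$ is $T_S(p)$. The Bouligand and Clarke Jacobians are $\partial_BP$ and $\partial P=\operatorname{conv}\partial_BP$.

*Proximal properties.* Let $\varphi$ be prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$, and let $\tau$ be sufficiently small. Then $P$ is single-valued and Lipschitz near $\bar z=\bar x+\tau\bar v$, and its Jacobians are symmetric. Near $(\bar z,\bar x)$, its graph is the image of $\operatorname{gph}\partial\varphi$ under $(x,v)\mapsto(x+\tau v,x)$; see [21, Proposition 13.37].

*Tame geometry.* "Definable" refers to an o-minimal structure on the real field. We use three standard facts [3, 9].

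1. A definable family of nonempty sets has a definable selection.
2. For a definable family of functions on $(0,\infty)$, there is $N$ such that each member is $C^1$ and monotone on the intervals left after removing at most $N$ points.
3. A semialgebraic function on $(0,1)$ is $O(t^{-q})$ as $t\downarrow 0$, for some $q$.

### 1.4. Organization

Section 2 derives iteration bounds from two abstract conditions on $\partial P$. Section 3 verifies these conditions. Section 4 contains the complexity theorems and the lower bound.

## 2. Connecting Iteration Counts and the Newton Defect

We consider the following method, which stops if $\rho_k:=\|R(z^k)\|=0$.

> **Safeguarded semismooth Newton method.** Given $z^k$, choose any $D\in\partial P(z^k)$ and compute $\hat z^k$ by (1.2). If $\|R(\hat z^k)\|\le\rho_k/2$, set $z^{k+1}=\hat z^k$. Otherwise, set $z^{k+1}=T^j(z^k)$ for the smallest $j$ with $\|R(T^j(z^k))\|\le\rho_k/2$.

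Each iteration solves one linear system, and each application of $T$ is a proximal gradient step. Let $k(\varepsilon)$ be the first index with $\rho_k\le\varepsilon\rho_0$. Whenever the method is well defined, we have $k(\varepsilon)\le\lceil\Lambda\rceil$.

**Assumption 2.1.** The mapping $P$ is Lipschitz on an open convex set $Z$ that contains a zero $z^*$ of $R$. There are $K\ge1$ and $\beta\ge0$ such that the following hold for all $z\in Z$ and all $D,M$ as in (1.2).

- **(A.1)** $K^{-1}\|z-z^*\|\le\|R(z)\|\le K\|z-z^*\|$ and $\|M^{-1}\|\le K$.
- **(A.2)** $\|R(z)-M(z-z^*)\|\le K\|P(z)-P(z^*)-D(z-z^*)\|+\beta\|z-z^*\|^2$.
- **(A.3)** The method is well defined, and all $z^k$ and $\hat z^k$ lie in $Z$.

We derive these conditions from strong convexity and from the SSOSC in Section 4.

**Definition 2.2.** The *Newton defect* of $P$ at $z^*\in Z$ and scale $r>0$ is
$$\mathcal E(z^*,r):=\frac1r\sup\big\{\|P(z)-P(z^*)-D(z-z^*)\|:\ z\in Z,\ \|z-z^*\|<r,\ D\in\partial P(z)\big\}.$$

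By taking limits and convex hulls, we see that the supremum is unchanged if $z$ ranges only over points of differentiability and $D=\mathrm DP(z)$. The function $r\mapsto r\mathcal E(z^*,r)$ is nondecreasing. Semismoothness at $z^*$ gives $\mathcal E(z^*,r)\to0$ as $r\downarrow0$.

Set $r_k:=2K\rho_k$, so that $\|z^k-z^*\|<r_k$. Since $\hat z^k-z^*=M^{-1}[M(z^k-z^*)-R(z^k)]$, Assumption 2.1 yields
$$\|R(\hat z^k)\|\le w(r_k)\rho_k,\qquad w(r):=2K^4\mathcal E(z^*,r)+2K^3\beta r.$$
A Newton step can be rejected only if $w(r_k)>1/2$. Hence, in all cases,
$$r_{k+1}\le r_k\min\{1/2,\,w(r_k)\}.\tag{2.1}$$

### 2.1. An Integral Condition for $\partial P$

Our first condition bounds the total defect over all scales:
$$\int_0^\infty\mathcal E(z^*,r)\,\frac{dr}{r}\le B\qquad\text{for all }z^*\in Z.\tag{S.1}$$

**Proposition 2.3.** *Let Assumption 2.1 and (S.1) hold, and set $c:=4K^4(B+2\beta\rho_0)$. Then $\rho_k\le(c/k)^k\rho_0$ for all $k\ge1$, and at most $2c$ Newton steps are rejected.*

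*Proof.* The intervals $(r_k,2r_k)$ are disjoint. Since $r\mathcal E(z^*,r)$ is nondecreasing, the integral in (S.1) over $(r_k,2r_k)$ is at least $\mathcal E(z^*,r_k)/2$. Together with $\sum_kr_k\le2r_0$, this gives $\sum_kw(r_k)\le c$, which bounds the number of rejections. By (2.1), we also have $\sum_k\rho_{k+1}/\rho_k\le c$. The arithmetic-geometric mean inequality gives the rate. ∎

### 2.2. A Stronger Form of (S.1)

Let $N\in\mathbb N$, $C\ge1$, and $\alpha\in(0,1]$. Our second condition requires that for every $z^*\in Z$ there be at most $N$ numbers $s_j>0$ with
$$\mathcal E(z^*,r)\le C\sum_j\chi(r/s_j)^\alpha\qquad\text{for all }r>0.\tag{S.2}$$
We call the $s_j$ the *critical scales* of $z^*$. Condition (S.2) implies (S.1) with $B=2CN/\alpha$.

The function $r\chi(r/s)^\alpha$ is nondecreasing in $r$. To verify (S.2), it therefore suffices to show
$$\|P(z)-P(z^*)-\mathrm DP(z)(z-z^*)\|\le Cr\sum_j\chi(r/s_j)^\alpha,\qquad r=\|z-z^*\|,\tag{2.2}$$
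at every point $z\ne z^*$ of differentiability.

The next lemma counts iterations without any information on the location of the scales.

**Lemma 2.4.** *Let $a,p\ge1$, $\alpha\in(0,1]$, and $s_1,\dots,s_N>0$. Let $(r_k)$ be a nonnegative sequence with $r_0>0$, stopped at its first zero, such that*
$$r_{k+1}\le r_k\min\Big\{2^{-1/p},\ a\sum_{j=1}^N\chi(r_k/s_j)^\alpha\Big\}.$$
*Then the number of indices $k$ with $r_k>\varepsilon r_0$ is at most*
$$\frac N\alpha\Big[p\,(20+4\log a)+6\log\Big(1+\frac\Lambda N\Big)\Big].$$

*Proof.* Set $t_k:=\log(r_0/r_k)$, $\bar t_j:=\log(r_0/s_j)$, and $W(t):=a\sum_j2^{-\alpha|t-\bar t_j|}$. The increments $\ell_k:=t_{k+1}-t_k\in(0,\infty]$ satisfy
$$\ell_k\ge\max\{1/p,\,-\log W(t_k)\}.$$

Let $u\ge0$, and remove from $\mathbb R$ the intervals of radius $(u+\log a)/\alpha$ around the points $\bar t_j$. The integral of $W$ over the remainder is at most $2N2^{-u}/(\alpha\ln2)\le3N2^{-u}/\alpha$. Markov's inequality gives
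$$\operatorname{meas}\{W\ge2^{-u}\}\le\frac N\alpha(2u+2\log a+3).\tag{2.3}$$

Fix $b>0$ and consider the indices with $b\le\ell_k<2b$. For each of them, $W(t_k)\ge2^{-2b}$. Since $W(t)\ge2^{-|t-t_k|}W(t_k)$, we have $W\ge2^{-3b}$ on $[t_k,t_k+b)$. These intervals are disjoint, so by (2.3) there are at most
$$\frac N\alpha\Big(6+\frac{2\log a+3}b\Big)$$
such indices.

We sum this bound over $b=2^i/p$ for $0\le i<i_0$, where $i_0:=\lceil\log(p(1+\Lambda/N))\rceil$. Every remaining index has $\ell_k\ge1+\Lambda/N$, so at most $N$ of them satisfy $t_k<\Lambda$. The total is at most
$$N+\frac N\alpha\big[6i_0+p(4\log a+6)\big].$$
The claim follows from $i_0\le1+p+\log(1+\Lambda/N)$. ∎

**Proposition 2.5.** *Under Assumption 2.1 and (S.2),*
$$k(\varepsilon)\le\big\lceil\log(1+4K^4\beta\rho_0)\big\rceil+\frac{N+1}\alpha\Big[20+4\log(2K^4C)+6\log\Big(1+\frac\Lambda{N+1}\Big)\Big].$$

*Proof.* Let $k_0$ denote the first term on the right. Set $s_0:=1/(2K^3\beta)$ if $\beta>0$, and $s_0:=1$ otherwise. For $k\ge k_0$, we have $2K^3\beta r_k\le1$, and hence $2K^3\beta r_k\le\chi(r_k/s_0)^\alpha$. By (2.1), Lemma 2.4 applies to $(r_k)_{k\ge k_0}$ with $p=1$, $a=2K^4C$, and $N+1$ scales. ∎

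## 3. Critical Scales of Proximity Operators

### 3.1. Verifying (S.1) and (S.2) for Definable Mappings

**Theorem 3.1.** *Consider a definable family of mappings $P:\mathbb R^n\to\mathbb R^n$ with a common Lipschitz constant, and let $Z=\mathbb R^n$.*

*(i) There is $B$ such that every member satisfies (S.1).*

*(ii) If the family is semialgebraic, there are $N$, $C$, and $\alpha$ such that every member satisfies (S.2).*

*Proof.* We may assume that the Lipschitz constant is $1$. Then $0\le\mathcal E\le2$, and $\mathcal E$ is a definable function of $r$, $z^*$, and the parameter of the family.

(i) We select, definably in these variables, a point $\gamma(r)$ at which $P$ is differentiable, with $\|\gamma(r)-z^*\|<r$, and which realizes at least half of the supremum in Definition 2.2. Set
$$u(r):=\frac{\gamma(r)-z^*}r,\qquad v(r):=\frac{P(\gamma(r))-P(z^*)}r.$$
Both vectors have norm at most $1$, and $\mathcal E(z^*,r)\le2\|v-\mathrm DP(\gamma)u\|$.

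There is $N$, independent of $P$ and $z^*$, with the following property. After removing at most $N$ points $s_j$ from $(0,\infty)$, the function $\mathcal E(z^*,\cdot)$ and all coordinates of $u$ and $v$ are $C^1$ and monotone on each remaining interval. On such an interval, we differentiate the identity $P(z^*)+rv(r)=P(z^*+ru(r))$ and obtain
$$v+rv'=\mathrm DP(\gamma)(u+ru').$$
Consequently,
$$\frac{\mathcal E(z^*,r)}r\le2\|v'-\mathrm DP(\gamma)u'\|\le2(\|u'\|+\|v'\|).$$
Each of the $2n$ coordinates has variation at most $2$ on each interval. Hence (S.1) holds with $B=8n(N+1)$.

(ii) For $t\in(0,2]$, let $\Gamma(t)$ be the supremum of the ratios $r''/r'$ with $0<r'\le r''$ such that $\mathcal E(z^*,\cdot)\ge t$ on $(r',r'')$ for some $z^*$ and some member of the family. By (i), we have $1\le\Gamma(t)\le\exp(B/t)$. Thus $\Gamma$ is finite. It is also nonincreasing and, by the Tarski–Seidenberg theorem, semialgebraic. Therefore
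$$\Gamma(t)\le(C/t)^{1/\alpha}\qquad\text{for all }t\in(0,2],$$
with some $C\ge2$ and $\alpha\in(0,1]$.

We claim that the points $s_j$ from (i) are critical scales. At $r=s_j$, condition (S.2) holds because $C\ge2$. Let $r$ lie in one of the remaining intervals, and suppose that $t:=\mathcal E(z^*,r)>0$. By monotonicity, $\mathcal E(z^*,\cdot)\ge t$ between $r$ and one endpoint of this interval. Since $\Gamma(t)<\infty$, that endpoint is neither $0$ nor $\infty$, so it is some $s_j$. We obtain $1/\chi(r/s_j)\le\Gamma(t)\le(C/t)^{1/\alpha}$, that is, $t\le C\chi(r/s_j)^\alpha$. ∎

The *format* of a semialgebraic function consists of $n$ and the number and degrees of the polynomials that describe its graph. The proximity operators of all convex functions of one format, for all $\tau>0$, form a semialgebraic family of nonexpansive mappings. Their constants $N,C,\alpha$ therefore do not depend on the coefficients of the polynomials. For example, one triple serves the projections onto all spectrahedra of a given size and dimension.

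### 3.2. Verifying (S.2) for Decomposable Functions

Decomposable functions need not be definable, so a different argument is required. We recall two notions from [25, 17] and [5, Definition 3.135].

The function $\varphi$ is *$C^3$-fully decomposable* at $x_0$ if $\varphi=\varphi(x_0)+\sigma_{\mathcal Q}\circ F$ near $x_0$, with the following data. The *support set* $\mathcal Q\subseteq\mathbb R^q$ is closed and convex. The mapping $F$ is $C^3$ and satisfies $F(x_0)=0$. Finally, $\mathrm DF(x_0)\mathbb R^n+W^\perp=\mathbb R^q$, where $W$ is the subspace parallel to $\operatorname{aff}\mathcal Q$.

The set $\mathcal Q$ is *$C^3$-cone reducible* if, near each $\lambda_0\in\mathcal Q$, it is the preimage of a closed convex cone under a $C^3$ submersion that vanishes at $\lambda_0$.

We consider the following condition at a point $\bar x\in\operatorname{dom}\varphi$.

- **(B)** At every point of $\operatorname{dom}\varphi$ near $\bar x$, the function $\varphi$ is $C^3$-fully decomposable with a $C^3$-cone reducible support set.

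Such functions are strongly amenable, and hence prox-regular and subdifferentially continuous [21, Proposition 13.32].

We call a set $S$ *conic at* $p\in S$ if a local $C^2$ diffeomorphism $\Psi$ with $\Psi(p)=0$ maps $S$ near $p$ onto a closed cone near $0$. The cone need not be convex. After normalizing $\mathrm D\Psi(p)=I$, it equals $T_S(p)$. A *conic $n$-manifold* is a topological $n$-manifold in a Euclidean space that is conic at each of its points. Its tangent cones are again conic $n$-manifolds: near the origin this follows from $\Psi$, and elsewhere by scaling.

**Lemma 3.2.** *Under (B), the set $\operatorname{gph}\partial\varphi$ is conic at each of its points $(x_0,v_0)$ with $x_0$ near $\bar x$.*

*Proof.* By the chain rule, $v_0=\mathrm DF(x_0)^\top\lambda_0$ for some $\lambda_0\in\mathcal Q$. Let $\mathcal Q_0:=\mathcal Q-\lambda_0\subseteq W$, and let $\pi$ be the orthogonal projection onto $W$. The mapping $\pi F$ is a submersion at $x_0$. We complete it to a local $C^3$ diffeomorphism $\Theta=(\pi F,\xi)$ with $\Theta(x_0)=0$. Then
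$$\varphi=\varphi(x_0)+\langle\lambda_0,F\rangle+\sigma_{\mathcal Q_0\times\{0\}}\circ\Theta.$$
Introduce the $C^2$ coordinates
$$(u,\xi)=\Theta(x),\qquad(\eta,\nu)=\mathrm D\Theta(x)^{-\top}\big(v-\mathrm DF(x)^\top\lambda_0\big),$$
which vanish at $(x_0,v_0)$. The relation $v\in\partial\varphi(x)$ becomes $u\in N_{\mathcal Q_0}(\eta)$ and $\nu=0$, with the normal cone taken in $W$.

Next, we complete the submersion of the cone reduction to a diffeomorphism and normalize it. This gives a local $C^3$ diffeomorphism $\Xi_0$ of $\mathbb R^q$ with $\Xi_0(0)=0$ and $\mathrm D\Xi_0(0)=I$ that maps $\mathcal Q_0$ locally onto $\mathcal C:=T_{\mathcal Q_0}(0)\subseteq W$. The mapping $\Xi:=\pi\Xi_0|_W$ is a local diffeomorphism of $W$ and agrees with $\Xi_0$ on $\mathcal Q_0$. So it also maps $\mathcal Q_0$ locally onto $\mathcal C$.

In the $C^2$ coordinates $\eta'=\Xi(\eta)$ and $u'=\mathrm D\Xi(\eta)^{-\top}u$, the graph is described by $u'\in N_{\mathcal C}(\eta')$ and $\nu=0$. These conditions define a closed cone. ∎

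For $p^*,p\in S$ and $s>0$, set
$$d_S(p^*,p):=\operatorname{dist}(p^*-p,T_S(p)),\qquad\omega_s(r):=\min\{r^2/s,\,s\}.$$
Note that $\omega_s(r)=r\chi(r/s)$ for $r>0$.

**Lemma 3.3.** *Every point of a conic $n$-manifold $S$ has a neighborhood $U$ and a constant $C$ with the following property. For each $p^*\in S\cap U$ there are at most $n+1$ numbers $s_j>0$ such that*
$$d_S(p^*,p)\le C\sum_j\omega_{s_j}(\|p-p^*\|)\qquad\text{for all }p\in S\cap U.\tag{3.1}$$

*Proof.* Throughout, $r:=\|p-p^*\|$.

**Step 1: change of coordinates.** Let $\Psi$ map $S$ locally onto a cone $\mathcal K$. Suppose that (3.1) holds on all of $\mathcal K$ with at most $N$ scales. On a small ball of diameter at most $1$, we have
$$p^*-p=\mathrm D\Psi(p)^{-1}(\Psi(p^*)-\Psi(p))+O(r^2),\qquad T_S(p)=\mathrm D\Psi(p)^{-1}T_{\mathcal K}(\Psi(p)).$$
Hence $d_S(p^*,p)\le c\,d_{\mathcal K}(\Psi(p^*),\Psi(p))+c\,\omega_1(r)$ and $\|\Psi(p^*)-\Psi(p)\|\le cr$ for some $c\ge1$. Since $\omega_s(cr)\le c^2\omega_s(r)$, inequality (3.1) holds on this ball with the scales of $\Psi(p^*)$ and the additional scale $1$.

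**Step 2: cones.** Let $\mathcal K$ be a closed cone and a conic $n$-manifold. Suppose that $\mathcal K+\mathcal L=\mathcal K$ for a subspace $\mathcal L$ of dimension $\ell$. We show by downward induction on $\ell$ that (3.1) holds on all of $\mathcal K$ with at most $n-\ell$ scales.

If $p^*\in\mathcal L$, the segment from $p$ to $p^*$ lies in $\mathcal K$, so $d_{\mathcal K}(p^*,p)=0$. This settles the case $\ell=n$. Indeed, an $n$-manifold contains no half-space of dimension $n+1$, so $\mathcal K=\mathcal L$ in that case.

Let $\ell<n$ and $p^*\notin\mathcal L$. The assertion is invariant under dilations and under translations along $\mathcal L$. We may therefore assume that $p^*$ lies in the compact set
$$\Sigma:=\{\bar p\in\mathcal K\cap\mathcal L^\perp:\|\bar p\|=1\}.$$
For $\bar p\in\Sigma$, the cone $T_{\mathcal K}(\bar p)$ is invariant under translations along $\mathcal L+\mathbb R\bar p$. For the direction $\bar p$, this follows because $\bar p+th\in\mathcal K$ implies $(1+at)(\bar p+th)\in\mathcal K$ for every $a\in\mathbb R$ and small $t$.

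By the induction hypothesis and Step 1, inequality (3.1) holds on an open ball around $\bar p$ with at most $n-\ell$ scales, one of which is $1$. Finitely many of these balls cover $\Sigma$. There is $\bar r\in(0,1]$ such that every ball of radius $\bar r$ with center in $\Sigma$ lies in one of them. This proves the assertion for $r<\bar r$, with a constant independent of $p^*$.

For $r\ge\bar r$, we use that $T_{\mathcal K}(p)$ contains both $0$ and $-p$. This gives
$$d_{\mathcal K}(p^*,p)\le\min\{r,1\}\le\omega_1(r)/\bar r,$$
and the induction is complete.

The lemma follows from Step 2 with $\ell=0$ and Step 1. ∎

**Theorem 3.4.** *Let (B) hold, let $\bar v\in\partial\varphi(\bar x)$, and let $\tau$ be sufficiently small. Then $P$ satisfies (S.2) on a ball $Z$ around $\bar x+\tau\bar v$, with $N=n+1$ and $\alpha=1$.*

*Proof.* By Lemma 3.2 and Section 1.3, the graph $S$ of $P$ over a small open ball is a conic $n$-manifold. Let $\ell$ be a Lipschitz constant of $P$. Put $p^*=(z^*,P(z^*))$ and $p=(z,P(z))$, where $P$ is differentiable at $z$. Then $T_S(p)=\operatorname{gph}\mathrm DP(z)$, so
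$$\|P(z)-P(z^*)-\mathrm DP(z)(z-z^*)\|\le(1+\ell)\,d_S(p^*,p).$$
Since $\|p-p^*\|\le(1+\ell)\|z-z^*\|$, Lemma 3.3 gives (2.2). ∎

**Example 3.5 (Strict decomposability is not sufficient).** Let $g(t)=\exp(-1/t^2)\sin(1/t)$ with $g(0)=0$. Let $\varphi$ be the indicator function of $\{x\in\mathbb R^2:x_2\le0,\ x_2\le g(x_1)\}$. In the terminology of [17], this function is $C^\infty$-strictly decomposable at $0$ for the zero multiplier, with $\mathcal Q=\mathbb R^2_+$.

The normal cone at $x^i=(1/(i\pi),0)$ has interior points. Hence $P\equiv x^i$ on open sets arbitrarily close to $x^i$. It follows that $\mathcal E(0,r)\ge\|x^i\|/r$ whenever $r>\|x^i\|$ and $i$ is large. Thus $\mathcal E(0,r)\ge1/2$ for all small $r$, and even (S.1) fails.

### 3.3. Verifying (S.2) for the Semidefinite Cone

Here all constants can be made explicit.

**Theorem 3.6.** *Let $X,Y\in\mathbb S^m$ with $r:=\|X-Y\|>0$, and let $D\in\partial\Pi(Y)$. Then*
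$$\|\Pi(X)-\Pi(Y)-D(X-Y)\|\le5\sum_{\lambda_j\ne0}\min\Big\{\frac{r^2}{|\lambda_j|},\,|\lambda_j|\Big\},$$
*where $\lambda_1,\dots,\lambda_m$ are the eigenvalues of $X$. Thus $\Pi$ satisfies (S.2) on $\mathbb S^m$ with $N=m$, $C=5$, and $\alpha=1$.*

*Proof.* Denote the sum on the right by $\omega$. The projection is differentiable exactly at the nonsingular matrices [18]. By continuity and convexity, we may assume that $Y$ is nonsingular.

We work in an orthonormal basis in which $Y=\operatorname{diag}(y_1,\dots,y_m)$. Then $DH=\Omega\circ H$ is an entrywise product [18, 26], where
$$\Omega_{ab}=\frac{\max\{y_a,0\}+\max\{y_b,0\}}{|y_a|+|y_b|}\in[0,1].$$
Write $X_\pm:=\Pi(\pm X)$ and $Y_\pm:=\Pi(\pm Y)$, and set $U:=X_+-Y_+$ and $V:=X_--Y_-$. Since $U-V=X-Y$ and $\langle U,V\rangle\le0$, we have $\|U\|^2+\|V\|^2\le r^2$.

Both $(1-\Omega)\circ Y_+$ and $\Omega\circ Y_-$ vanish. The matrix $E:=\Pi(X)-\Pi(Y)-D(X-Y)$ therefore satisfies
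$$E=(1-\Omega)\circ U+\Omega\circ V=(1-\Omega)\circ X_++\Omega\circ X_-.\tag{3.2}$$
The first expression gives $\|E\|\le r$. The second gives
$$(|y_a|+|y_b|)E_{ab}=(Y_-X_++X_+Y_-+Y_+X_-+X_-Y_+)_{ab}=-(UV+VU)_{ab},\tag{3.3}$$
where $\|UV+VU\|\le2\|U\|\|V\|\le r^2$.

If some $|\lambda_j|$ lies in $[r,4r]$, then $\|E\|\le r\le4\omega$. Assume that this is not the case, and let $J:=\{a:|y_a|<2r\}$.

*Entries outside $J\times J$.* Let $a\notin J$. The number $y_a$ is within distance $r$ of some $\lambda_j$, and this eigenvalue must satisfy $|\lambda_j|>4r$. Hence $|y_a|\ge3s/4$, where $s:=\min\{|\lambda_j|:|\lambda_j|>4r\}$. By (3.3), the entries of $E$ outside $J\times J$ have norm at most $4r^2/(3s)\le4\omega/3$.

*The block $J\times J$.* Let $u_j$ be orthonormal eigenvectors of $X$. The norm of a positive semidefinite matrix is at most its trace, so (3.2) yields
$$\|E_{JJ}\|\le\operatorname{tr}(X_++X_-)_{JJ}=\sum_j|\lambda_j|\,\|(u_j)_J\|^2.$$
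If $|\lambda_j|<r$, the $j$th term is at most $|\lambda_j|$. If $|\lambda_j|>4r$, then $|\lambda_j-y_a|\ge|\lambda_j|/2$ for all $a\in J$. The identity $(\lambda_j-y_a)(u_j)_a=((X-Y)u_j)_a$ then shows that the $j$th term is at most $4r^2/|\lambda_j|$. Thus $\|E_{JJ}\|\le4\omega$.

Altogether, $\|E\|^2\le(16+16/9)\omega^2\le25\omega^2$. ∎

## 4. Complexity of the Semismooth Newton Method

We first state the global result.

**Theorem 4.1.** *Let $\varphi$ be convex. Suppose that $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$, and that $\nabla^2f$ is $L_H$-Lipschitz. Set $\tau=1/L$, $\kappa=L/\mu$, and $h_0=L_H\rho_0/L$. For every starting point and every choice of generalized Jacobians, each iteration uses at most $\lceil\kappa\rceil$ proximal gradient steps, and the following hold.*

*(i) If $\varphi$ is semialgebraic, then, with $c$ depending only on the format of $\varphi$,*
$$k(\varepsilon)\le c\,\big[\log(2\kappa)+\log(1+\Lambda)\big]+\log(1+h_0).$$

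*(ii) If $\varphi=\iota_{\mathbb S^m_+}$, then, with an absolute constant $c$,*
$$k(\varepsilon)\le c\,m\,\big[\log(2\kappa)+\log(1+\Lambda/m)\big]+\log(1+h_0).$$

*(iii) If $P$ is definable, as it is whenever $\varphi$ is, then, with $c$ depending only on $P$,*
$$\rho_k\le\big(c\,\kappa^4(1+h_0)/k\big)^k\rho_0\qquad\text{for all }k\ge1.$$

For quadratic $f$ we have $h_0=0$, so the bounds are also independent of the starting point.

We turn to nonconvex problems. Let $\bar x$ be stationary for (1.1), and let $\varphi$ be prox-regular and subdifferentially continuous at $\bar x$ for $\bar v=-\nabla f(\bar x)$. Fix a small $\tau$ as in Section 1.3 with $\tau\nabla^2f(\bar x)\prec I$, and put $\bar z=\bar x+\tau\bar v$. We use the SSOSC in the following form: for some $\sigma>0$,
$$D\nabla^2f(\bar x)D+\tau^{-1}D(I-D)\succeq\sigma D^2\qquad\text{for all }D\in\partial_BP(\bar z).\tag{4.1}$$

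Under (B), the hypotheses of [17, Theorem 4.1] are satisfied. By that theorem, (4.1) is then equivalent to the usual SSOSC on the affine hull of the critical cone.

Without (B), condition (4.1) still holds at every tilt-stable local minimizer. At such a point, $\partial\psi$ is locally strongly monotone [19]. Since $R(z)/\tau\in\partial\psi(P(z))$, this gives $\langle R(z)-R(z'),P(z)-P(z')\rangle\ge\tau\sigma\|P(z)-P(z')\|^2$ near $\bar z$. Differentiating and passing to the limit yields (4.1).

Fix $L_H\ge0$. Let $\mathcal F_\delta$ be the set of $C^2$ functions $g$ whose Hessian is $L_H$-Lipschitz on the unit ball around $\bar x$ and which satisfy
$$\|\nabla g(\bar x)-\nabla f(\bar x)\|+\|\nabla^2g(\bar x)-\nabla^2f(\bar x)\|\le\delta.$$

**Theorem 4.2.** *Suppose that (4.1) holds. There are $\delta,c>0$ such that the following is true for every $g\in\mathcal F_\delta$ and every $z^0$ with $\|z^0-\bar z\|\le\delta$. The method applied to $g+\varphi$ converges to a zero of its normal map and uses at most $c$ proximal gradient steps per iteration. Moreover:*

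*(i) If $\varphi$ is semialgebraic, then $k(\varepsilon)\le c\log(2+\Lambda)$.*

*(ii) If (B) holds, then $k(\varepsilon)\le c+6(n+2)\log(1+\Lambda)$.*

*(iii) If $\varphi$ is definable, then $\rho_k\le(c/k)^k\rho_0$ for all $k\ge1$.*

Before proving these theorems, we show that the rate for definable functions cannot be improved to a doubly exponential one. We use the following observation. If $\kappa\le5/4$ in Theorem 4.1, then $T$ is $\frac15$-Lipschitz and $\|I-M\|\le\frac15$. Hence
$$\|R(\hat z)\|=\|T(\hat z)-T(z)-(I-M)(\hat z-z)\|\le\tfrac25\|\hat z-z\|\le\tfrac12\|R(z)\|,\tag{4.2}$$
and every Newton step is accepted.

**Example 4.3.** Let $P(z)=z/\ln(1/|z|)$ for $0<|z|\le\exp(-2)$ and $P(0)=0$. Extend $P$ continuously by constants. This function is definable in $\mathbb R_{\exp}$. It is nondecreasing and nonexpansive, so it is the proximity operator of a convex function.

Take $f(x)=2x^2/5$, $L=\tau=1$, and $0<z^0<\exp(-2)$. With $t_k:=\ln(1/|z^k|)$, the iteration reads
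$$z^{k+1}=-\frac{z^k}{(5-P'(z^k))\,t_k^2}.$$
Thus $t_{k+1}=t_k+2\ln t_k+O(1)$, which gives $\rho_k=k^{-(2+o(1))k}$.

*Proof of Theorem 4.1.* The mapping $T$ is a contraction with factor $1-1/\kappa$. Let $z^*$ be its fixed point. We have $\|I-M\|\le1-1/\kappa$, so (A.1) holds on $\mathbb R^n$ with $K=2\kappa$. Furthermore, $\|R(T(z))\|\le(1-1/\kappa)\|R(z)\|$. This gives (A.3) and the bound on the number of proximal gradient steps.

With $x=P(z)$ and $x^*=P(z^*)$, Taylor's formula at $x$ yields
$$\big\|R(z)-M(z-z^*)+[I-\tau\nabla^2f(x)]\big(x-x^*-D(z-z^*)\big)\big\|\le\tfrac{\tau L_H}2\|x-x^*\|^2.\tag{4.3}$$
Hence (A.2) holds with $\beta=L_H/(2L)$.

Parts (i) and (ii) now follow from Proposition 2.5 together with Theorem 3.1(ii) and Theorem 3.6, respectively. Part (iii) follows from Proposition 2.3 and Theorem 3.1(i). ∎

*Proof of Theorem 4.2.* **Step 1: a contraction.** Let $G:=I-\tau\nabla^2f(\bar x)\succ0$ and $G_\sigma:=G+\tau\sigma I$. Condition (4.1) reads $D\succeq DG_\sigma D$. The matrix $X=G_\sigma^{1/2}DG_\sigma^{1/2}$ thus satisfies $X\succeq X^2$, and therefore
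$$0\preceq D\preceq G_\sigma^{-1}.$$
By convexity, this holds for all $D\in\partial P(\bar z)$. In the norm $|h|:=\|G^{-1/2}h\|$, the operator $GD$ has norm
$$\|G^{1/2}DG^{1/2}\|\le\frac{\|G\|}{\|G\|+\tau\sigma}<1.$$

Since $\partial P$ is upper semicontinuous, there are $\vartheta<1$ and an open ball $Z$ around $\bar z$ such that
$$\big|[I-\tau\nabla^2g(P(z))]D\big|\le\vartheta$$
for all $z\in Z$, all $D\in\partial P(z)$, and all $g\in\mathcal F_\delta$, provided $\delta$ is small. Form $T$, $R$, and $M$ with $g$ in place of $f$. Then $T$ is $\vartheta$-Lipschitz on $Z$ in the norm $|\cdot|$, and $|I-M|\le\vartheta$.

**Step 2: the defect.** We shrink $Z$ so that (S.2) holds on it in cases (i) and (ii), and (S.1) holds on it in case (iii). In case (ii), this is Theorem 3.4. In the other two cases, we apply Theorem 3.1 to the composition of $P$ with the projection onto a small closed ball around $\bar z$. The constants do not depend on $g$.

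**Step 3: Assumption 2.1.** We have $|T(\bar z)-\bar z|=O(\delta)$. For small $\delta$, the mapping $T$ therefore has a fixed point $z^*\in Z$ with $\|z^*-\bar z\|=O(\delta)$. Step 1 and (4.3) give (A.1) and (A.2), with $K$ and $\beta$ independent of $g$. In particular, $\rho_0=O(\delta)$.

Suppose that $z^k\in Z$ and $\rho_k\le\rho_0$. Then $\|z^k-z^*\|\le K\rho_0$ and $\|\hat z^k-z^k\|\le K\rho_0$. Moreover, applying $T$ does not increase the distance to $z^*$ in the norm $|\cdot|$. By induction, all points generated by the method stay in $Z$ if $\delta$ is small. Since $|R(T(z))|\le\vartheta|R(z)|$ at these points, a bounded number of applications of $T$ halves the Euclidean residual. This proves (A.3).

Propositions 2.3 and 2.5 complete the proof. ∎

For smooth problems, the dimension and the term $\log\log(1/\varepsilon)$ do not multiply each other in the complexity of Newton's method. We now show that the product in Theorem 4.1(ii) is unavoidable. The proof uses the monotonicity of Newton iterations for convex systems with M-matrices [16, Section 13.3].

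**Theorem 4.4.** *Let $m\ge2$ and $\Lambda\ge14$, and set*
$$N:=\min\{\lfloor m/2\rfloor,\lfloor\Lambda/14\rfloor\},\qquad\ell:=\lfloor\log(\Lambda/(7N))\rfloor\ge1.$$
*There are a quadratic function $f$ on $\mathbb S^m$ with $\frac45I\preceq\nabla^2f\preceq I$ and a starting point such that, for $\varphi=\iota_{\mathbb S^m_+}$ and $\tau=1$, all Newton steps are accepted and $k(\varepsilon)>N\ell$.*

*Consequently, for each fixed $\kappa\ge5/4$, the worst-case value of $k(\varepsilon)$ over the quadratic problems in Theorem 4.1(ii) is*
$$\Theta\big(m\log(1+\Lambda/m)\big).$$

*Proof.* **Step 1: the problem.** Let $\gamma:=2^{-7\cdot2^\ell}$ and $s_j:=\gamma^{j-1}$. Note that $\gamma^N\ge\varepsilon$. Let $C_0\in\mathbb S^m$ be block diagonal, with the blocks
$$\begin{pmatrix}0&s_j\\s_j&0\end{pmatrix},\qquad j=1,\dots,N,$$
followed by an identity block of order $m-2N$.

Define $\mathcal A:\mathbb S^m\to\mathbb R^N$ by $(\mathcal AX)_j=X_{2j-1,2j-1}$, and set $p(y):=\mathcal A\Pi(C_0+\mathcal A^*y)$. Let $A\in\mathbb S^N$ be tridiagonal, with diagonal entries $6$ and off-diagonal entries $-1$. Then $4I\preceq A\preceq8I$. The function
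$$f(X):=\tfrac12\|X+C_0\|^2-\tfrac12\big\langle\mathcal AX-p(0),(I+A)^{-1}(\mathcal AX-p(0))\big\rangle$$
satisfies $\frac45I\preceq\nabla^2f\preceq I$. By (4.2), all Newton steps are accepted.

Consider the matrices $Z(y):=-(C_0+\mathcal A^*y)$. They are nonsingular, so $\Pi$ is differentiable at each of them. From $\Pi(Z)=Z+\Pi(-Z)$, we obtain
$$R(Z(y))=-\mathcal A^*(I+A)^{-1}h(y),\qquad h(y):=Ay+p(y)-p(0).$$
The solution is therefore $Z(0)$. Starting at $Z(y^0)$, the method generates the matrices $Z(y^k)$, where $(y^k)$ is the Newton sequence for $h$. We take $y_j^0=2^{1-j}$.

**Step 2: the recursion.** Diagonalizing a $2\times2$ block gives $p_j(y)=s_j\hat p(y_j/s_j)$, where
$$\hat p(t)=\frac t2+\frac{t^2+2}{2\sqrt{t^2+4}},\qquad0<\hat p'(t)<1,\qquad\hat p''(t)=\frac{12}{(t^2+4)^{5/2}}.$$
Since $\hat p''\ge1/5$ on $[0,1]$, we have, for $t\ge0$,
$$\hat d(t):=t\hat p'(t)-\hat p(t)+\hat p(0)=\int_0^tu\,\hat p''(u)\,du\ge\tfrac1{10}\min\{t^2,1\}.$$
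The Newton equation is
$$(A+\mathrm Dp(y^k))\,y^{k+1}=d^k,\qquad d_j^k:=s_j\hat d(y_j^k/s_j).$$
The matrix on the left is a nonsingular M-matrix, so its inverse has nonnegative entries. By induction, $y^k\ge0$ for all $k$. The $j$th row of the equation now gives
$$7y_j^{k+1}\ge d_j^k+y_{j-1}^{k+1},\qquad\text{where }y_0^{k+1}:=0.\tag{4.4}$$

**Step 3: $N$ successive phases.** Put $v_j^k:=\min\{1,y_j^k/s_j\}$. By (4.4), we have $v_j^{k+1}\ge(v_j^k)^2/70$, and hence
$$v_j^{k+1}/128\ge(v_j^k/128)^2.$$
If $y_j^k\ge s_j$, it follows that $y_j^{k+\ell}\ge128\gamma s_j$. For $j<N$, inequality (4.4) then gives $y_{j+1}^{k+\ell}\ge128\gamma s_j/7\ge s_{j+1}$. Starting from $y_1^0=s_1$, we arrive at $y_N^{N\ell}\ge128\gamma^N$.

Finally, $\frac45\|y^k\|\le\rho_k\le\frac65\|y^k\|$ and $\|y^0\|\le2$. Thus $\rho_{N\ell}>\gamma^N\rho_0\ge\varepsilon\rho_0$, which proves $k(\varepsilon)>N\ell$.

**Step 4: the order of the bound.** If $N=\lfloor m/2\rfloor$, then $N\ge m/3$ and $\ell\ge\frac16\log(1+\Lambda/m)$. Otherwise, $N\ge\Lambda/28$, while $m\log(1+\Lambda/m)\le\Lambda/\ln2$. In both cases, $N\ell$ is at least a constant multiple of $m\log(1+\Lambda/m)$.

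The matching upper bound is Theorem 4.1(ii) when $\Lambda\ge m$, and $k(\varepsilon)\le\lceil\Lambda\rceil$ when $\Lambda<m$. ∎

The upper bounds do not depend on our particular safeguard. Augmented Lagrangian methods commonly solve their subproblems by Newton's method with an Armijo line search [30]. We consider such subproblems in the form
$$\min_y\ \theta(y):=\tfrac12\langle y,Ay\rangle-\langle b,y\rangle+\Phi(c_0+\mathcal A^*y).$$
Here $A\succeq\mu I\succ0$, the linear mapping $\mathcal A$ is nonzero, and $\nabla\Phi=P$ is the proximity operator of a convex function. The semidefinite case is $\Phi=\frac12\|\Pi(\cdot)\|^2$. Set $L:=\|A\|+\|\mathcal A\|^2$ and $\kappa:=L/\mu$.

At $y$, the method chooses $M\in A+\mathcal A\,\partial P(c_0+\mathcal A^*y)\mathcal A^*$ and computes $d=-M^{-1}\nabla\theta(y)$. It moves to $y+td$, where $t$ is the first of $1,\frac12,\frac14,\dots$ that satisfies
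$$\theta(y+td)\le\theta(y)+\tfrac t4\langle\nabla\theta(y),d\rangle.$$

**Theorem 4.5.** *Let $P$ satisfy (S.2) on the whole space. From any starting point, the Armijo method reduces $\theta-\min\theta$ by the factor $\varepsilon^2$ within*
$$\frac N\alpha\Big[8\kappa^2\big(20+4\log(24C\kappa^{5/2})\big)+6\log\Big(1+\frac\Lambda N\Big)\Big]$$
*iterations. For $P=\Pi$ on $\mathbb S^m$, the lower bound of Theorem 4.4 holds for this method as well, with $\kappa\le9/4$.*

The proof is given in Appendix A.

## 5. Conclusion

Near a failure of strict complementarity, the radius of fast convergence of the semismooth Newton method degenerates, but its iteration count remains uniformly bounded by $O(\log\log(1/\varepsilon))$. The reason is that, for the classes studied here, the Newton defect concentrates at a bounded number of scales. For the semidefinite cone, these scales are the eigenvalue moduli of the solution of the normal map equation, and the resulting bound is sharp in both $m$ and $\varepsilon$. Two points remain open. We have not made the constants for general semialgebraic functions explicit, and we do not know the optimal dependence on the condition number.

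## Appendix A. Proof of Theorem 4.5

Let $y^*$ minimize $\theta$, and put $z^*:=c_0+\mathcal A^*y^*$. Set $\Delta_k:=\theta(y^k)-\theta(y^*)$ and $r_k:=(2\Delta_k/\mu)^{1/2}$. Fix $k$ with $r_k>0$, and write $h:=y^k-y^*$, $r:=\|h\|$, and $g:=\nabla\theta(y^k)$. Then $r\le r_k\le\sqrt\kappa\,r$ and $\mu I\preceq M\preceq LI$.

*Linear decrease.* We have $\theta(y^k+td)\le\theta(y^k)+t(1-\kappa t/2)\langle g,d\rangle$, so the accepted step size is at least $1/(2\kappa)$. Since $-\langle g,d\rangle\ge\|g\|^2/L\ge2\Delta_k/\kappa$, we obtain $\Delta_{k+1}\le(1-1/(4\kappa^2))\Delta_k$. Hence
$$r_{k+1}\le2^{-1/(8\kappa^2)}r_k.$$

*Unit steps.* The following is a quantitative form of an argument in [10]. Set $\eta:=2\kappa^{3/2}\mathcal E(z^*,2\|\mathcal A\|r_k)$. For every $y$ with $\|y-y^*\|\le r$ and every admissible matrix $M'$ at $y$, Definition 2.2 gives
$$\|\nabla\theta(y)-M'(y-y^*)\|\le2\|\mathcal A\|^2r_k\,\mathcal E(z^*,2\|\mathcal A\|r_k)\le\eta\mu r.$$
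In particular, $\|h+d\|\le\eta r$.

The function $q(t):=\langle\nabla\theta(y^*+th),h\rangle$ is Lipschitz. For almost every $t$, we have $q'(t)=\langle h,M_th\rangle$ with an admissible matrix $M_t$ at $y^*+th$. This follows from the mean value theorem [8, Proposition 2.6.5] and the upper semicontinuity of $\partial P$. Therefore
$$|2\Delta_k-\langle g,h\rangle|=\Big|\int_0^1\big(q(t)-tq'(t)\big)\,dt\Big|\le\eta\mu r^2.$$

Suppose that $\eta\le1/(12\kappa)$. We have $|\langle g,h+d\rangle|\le L\eta r^2$ and $\theta(y^k+d)-\theta(y^*)\le L\eta^2r^2/2$. It follows that
$$\theta(y^k+d)-\theta(y^k)\le\tfrac12\langle g,d\rangle+\tfrac32L\eta r^2,\qquad-\langle g,d\rangle\ge\mu r^2-L\eta r^2\ge\tfrac12\mu r^2.$$
Since $\frac32L\eta\le\mu/8$, the unit step is accepted, and $r_{k+1}\le\sqrt\kappa\,\eta\,r_k$.

Thus $r_{k+1}\le12\kappa\eta\,r_k$ holds whether or not $\eta\le1/(12\kappa)$. Lemma 2.4, with $p=8\kappa^2$, $a=24C\kappa^{5/2}$, and the scales $s_j/(2\|\mathcal A\|)$, gives the upper bound.

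*Lower bound.* We use the data and notation from the proof of Theorem 4.4, with $c_0=C_0$ and $b=p(0)$. Then $\nabla\theta(y)=Ay+p(y)-p(0)$, $\mu=4$, and $L\le9$.

We have $\nabla\theta(y^0)\ge0$ componentwise. The components of $\nabla\theta$ are convex, so this inequality also holds after every full Newton step. Hence $d\le0$ in each iteration. Since $\hat p'$ is increasing, $\nabla^2\theta(y^k+td)\preceq M$ for $t\in[0,1]$. This gives $\theta(y^k+d)\le\theta(y^k)+\frac12\langle g,d\rangle$, so every unit step is accepted.

The iterates are therefore those of Theorem 4.4, and
$$r_{N\ell}/r_0\ge\tfrac23\|y^{N\ell}\|/\|y^0\|>\gamma^N\ge\varepsilon.\qquad∎$$
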